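\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Exact Maximum Matching under Bounded Neighborhood Independence\\ in $n^{o(1)}$ Congested Clique Rounds or Streaming Passes,\\ and its Application to Backup Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In graphs of bounded neighborhood independence, an approximately maximum matching can be found by letting every vertex select a few neighbors. We show that a subpolynomial number of adaptive selection rounds yields an \emph{exactly} maximum matching. For $n$-vertex graphs whose neighborhood independence is at most a given number $c$, we obtain randomized algorithms that take $c\cdot n^{o(1)}$ rounds in the Congested Clique, or $n^{o(1)}$ passes and $c\cdot n^{1+o(1)}$ bits of space over an insertion-only edge stream. Their local computation may take exponential time. To our knowledge, previous exact algorithms for this family need polynomially many rounds, or polynomially many passes at this space, even for constant $c$.

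The main ingredient is a theorem about arbitrary graphs. Every graph has $n^{o(1)}$ induced subgraphs whose components detect an $n^{-o(1)}$ fraction of every set of new edges that are all needed for a larger matching. As an application, for constant $c$ we compute an optimal backup placement within the same bounds.
\end{abstract}

\section{Introduction}

{\bf Background:} The \emph{neighborhood independence} of a graph $G=(V,E)$ is the largest number of pairwise non-adjacent neighbors of one vertex. When it is at most $c$, the graph may be dense, yet very few of its edges suffice for a large matching. Barenboim and Oren \cite{BO} demonstrated this through \emph{backup placement} \cite{HKPR}. In that problem every vertex selects a neighbor, and one minimizes the \emph{load}, the largest number of times that a vertex is selected. They achieve load at most $c$ in one round. By repeating the selection on the unmatched vertices, they get a $(2+\epsilon)$-approximate maximum matching in $O(\log^* n)$ rounds, for constant $c$ and $\epsilon$. Milenkovi\'c and Solomon \cite{MS} later showed that $O(\frac c\epsilon\log\frac1\epsilon)$ random neighbors per vertex preserve a $(1+\epsilon)$-approximation. Censor-Hillel et al.\ \cite{CEFH} compute a maximal matching of such graphs in $O(1)$ rounds of the Congested Clique.

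We ask whether repeated neighbor selection can reach a maximum matching itself. Some global coordination is necessary, since a perfect matching of an even cycle takes $\Omega(n)$ rounds when only neighbors communicate. We therefore use two standard models in which coordination is possible but the edges are too many to collect. In the \emph{Congested Clique}, each vertex initially knows its own edges, and in each round it sends an $O(\log n)$-bit message to every other vertex. In the \emph{streaming} model, an algorithm with limited memory makes passes over the list of edges, given in arbitrary order.

The approximation algorithms do not answer the question, because exactness requires $\epsilon$ of order $1/n$. At that precision the subgraph of \cite{MS} is all of $G$, and the $O(\epsilon^{-1}\log n)$-pass algorithm of Assadi \cite{A} gives nothing. The exact algorithms that we know of have polynomial complexity. For example, Le Gall \cite{LG} computes the size of a maximum matching in $O(n^{1-2/\omega}\log n)$ Congested Clique rounds, where $\omega$ is the matrix multiplication exponent. Assadi et al.\ \cite{AJJST} find a maximum bipartite matching in $n^{3/4+o(1)}$ passes and near-linear space. We know of no subpolynomial bound for bounded neighborhood independence.

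{\bf Our Results:} Let $\lambda=(\log n)^{2/3}(\log\log n)^{1/3}$, so that $2^{O(\lambda)}=n^{o(1)}$. Given an unweighted graph and an upper bound $c$ on its neighborhood independence, we find a maximum matching with high probability in
\begin{itemize}
\item $c\cdot 2^{O(\lambda)}$ rounds of the Congested Clique, or
\item $2^{O(\lambda)}$ passes over an insertion-only stream, with $cn\cdot2^{O(\lambda)}$ bits of space.
\end{itemize}
These are bounds on communication and space; the local computation uses exhaustive search. For constant $c$, Section \ref{sec:bp} derives an optimal backup placement within the same bounds.

The algorithm stores a sparse subgraph $H$ and keeps a weight for every edge. Vertices select neighbors according to the weights, and the weights of promising edges are then doubled. This scheme comes from Clarkson \cite{C}, and Assadi \cite{A} used it for approximate matching. There the promising edges are those that violate an optimal dual solution of $H$. However, a long augmenting path may have many edges outside $H$, and only one that violates a given dual solution.

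Our main technical result, Theorem \ref{thm:list}, removes this obstacle. From $H$ alone it constructs a short list of vertex sets that \emph{catch} a $2^{-O(\lambda)}$ fraction of the missing edges, however long the augmenting paths are. It holds for every graph. Bounded neighborhood independence is needed only to show that the caught edges have small total weight. That step rests on the observation underlying \cite{BO,MS} that many neighbors of one vertex cannot be pairwise non-adjacent.

{\bf Graphs with bounded independence:} Maximum matchings are well understood in some members of this family. A connected graph with $c\le2$ has a matching that misses at most one vertex \cite{S}, and unit disk graphs can be sparsified exactly using their geometry \cite{BCM}. The family as a whole is much less structured. It contains all graphs of maximum degree $c$, with their long augmenting paths and nested blossoms. It also contains any two cliques joined by an arbitrary bipartite graph.

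The last example shows that one pass cannot suffice. Stream the two cliques and the edges between them. Then attach a pendant vertex to every vertex, except for one vertex in each clique. The result has $c\le3$, and it has a perfect matching exactly when the two exceptional vertices are adjacent. The usual reduction from the index problem (compare \cite{FKMSZ}) gives a lower bound of $\Omega(n^2)$ bits.

\section{Maximum Matching Algorithm based on Neighbor Selection}\label{sec:alg}

We write $\nu(\cdot)$ for the size of a maximum matching, and assume that $n$ exceeds a suitable constant, $c\le n$ and $E\ne\emptyset$. Let $H$ be a graph on $V$. A set $U\subseteq V$ \emph{catches} a pair of vertices if one of them lies in a component $C$ of $H[U]$, and the other is neither in $C$ nor adjacent in $H$ to $C$. In particular, $U$ catches every pair that joins two components of $H[U]$. A set $F$ of non-edges of $H$ is \emph{critical} if every maximum matching of $H+F$ contains all of $F$. Section \ref{sec:list} proves the following theorem.

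\begin{theorem}\label{thm:list}
There is an integer $L=2^{O(\lambda)}$, depending only on $n$, with the following property. Every $n$-vertex graph $H$ has a list of at most $L$ vertex sets such that, for every critical $F$, at least $|F|/L$ edges of $F$ are caught by some set of the list.
\end{theorem}

Given positive weights $w$ on $E$, let $w(x)$ be the total weight of the edges at $x$. The operation \emph{select} draws a vertex $x$ with probability proportional to $w(x)$. Then $x$ independently draws two neighbors $u,u'$, with probabilities proportional to the weights of its edges. The operation returns $xu$, and it also returns $uu'$ if $uu'\in E$.

Set $g=\lceil\log_2(2n^2)\rceil$, $I=2Lg^2$ and $\epsilon=1/(LI)$. Let $m$ be a sufficiently large constant times $cn\epsilon^{-2}\log n$. Algorithm \ref{alg} alternates between selecting and reweighting.

\begin{algorithm}[H]
\caption{Exact Maximum Matching}\label{alg}
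\begin{algorithmic}[1]
\Procedure{Select-and-Reweight}{$G=(V,E)$, $c$}
\State $H=(V,\emptyset)$, and $w(e)=1$ for every $e\in E$
\For{$t=1,2,\dots,I$}
\State perform $m$ independent \emph{select} operations, and add the returned edges to $H$
\State compute the list of Theorem \ref{thm:list} for $H$
\State double $w(e)$ for every $e\in E$ that is caught by some set of the list
\EndFor
\State return a maximum matching of $H$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sample}
Let $G$ have neighborhood independence at most $c$. In each iteration, with probability at least $1-n^{-n}$, after line 4 every set $U\subseteq V$ catches edges of total weight at most $\epsilon\, w(E)$.
\end{lemma}
\begin{proof}
Fix a family $\mathcal C$ of disjoint nonempty vertex sets, and let $\delta=\epsilon/(8c)$. For $x\in V$ and $C\in\mathcal C$, an operation \emph{hits} the pair $(x,C)$ if it draws $x$ and $u\in C$. Let $\pi(x,C)$ be the probability of this event, and ignore pairs with $\pi(x,C)=0$. Call the pair \emph{thin} if the edges from $x$ to $C$ weigh less than $\delta w(x)$, and \emph{thick} otherwise.

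Given $x$, let $p_x$ be the probability of hitting a thin pair, and let $p=\mathbb E[p_x]$. We use the Motzkin--Straus inequality \cite{MoS}: if a graph of independence number at most $c$ has nonnegative vertex masses of sum $q$, then the products of the masses over ordered pairs of equal or adjacent vertices sum to at least $q^2/c$. Apply it to the neighbors of $x$ that lie in sets $C$ with $(x,C)$ thin. Pairs within one set contribute at most $\delta p_x$. By convexity, an operation therefore returns an edge between two different sets of $\mathcal C$ with probability at least $p^2/c-\delta p$. If $p\ge\epsilon/4$, this is at least $\epsilon^2/(32c)$.

There are at most $(n+1)^n$ families, and each has at most $n/\delta$ thick pairs. So, except with probability
\[
(n+1)^n\left(e^{-m\epsilon^2/(32c)}+2^{n/\delta}e^{-m\epsilon/4}\right)\le n^{-n},
\]
every family has two properties. First, if $p\ge\epsilon/4$ then a returned edge joins two of its sets. Second, its thick pairs that are not hit have total probability below $\epsilon/4$.

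Now let $\mathcal C$ consist of the components of $H[U]$. The first property gives $p<\epsilon/4$. An edge $xu$ that is caught through a component $C\ni u$ belongs to a pair $(x,C)$ that was not hit. These pairs have total probability below $\epsilon/2$, and the edge contributes $w(xu)/(2w(E))$ to this total.
\end{proof}

\begin{lemma}
Let $G$ have neighborhood independence at most $c$. With high probability, Algorithm \ref{alg} returns a maximum matching of $G$.
\end{lemma}
\begin{proof}
Assume that the event of Lemma \ref{lem:sample} occurs in all iterations. The total weight then stays below $|E|(1+L\epsilon)^I<2n^2$, so each edge is caught in at most $g$ iterations.

Let $H_t$ be the stored graph after iteration $t$, and let $F_0$ be a maximum matching of $G$. Let $F_t$ be an inclusion-minimal subset of $F_{t-1}$ with $\nu(H_t+F_t)=\nu(G)$. By minimality, $F_t$ is critical for $H_t$. Hence each of the $2Lg$ iterations following iteration $t$ catches at least $|F_{t+2Lg}|/L$ edges of $F_t$. There are at most $g|F_t|$ such catches in all, so $|F_{t+2Lg}|\le|F_t|/2$. After $g$ halvings we have $F_I=\emptyset$.
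\end{proof}

\begin{theorem}\label{thm:main}
Given a graph and a bound $c$ on its neighborhood independence, a maximum matching can be found with high probability in $c\cdot2^{O(\lambda)}$ Congested Clique rounds. It can also be found with high probability in $2^{O(\lambda)}$ passes over an insertion-only stream, using $cn\cdot2^{O(\lambda)}$ bits. In both cases the local computation time is unrestricted.
\end{theorem}
\begin{proof}
We have $I=2^{O(\lambda)}$ and $m=cn\cdot2^{O(\lambda)}$. The earlier graphs $H_t$ and their lists determine the weight of every edge, so weights need not be stored. We abort if the total weight reaches $2n^2$.

In a stream, an iteration takes three passes. The first draws the $m$ ordered pairs $(x,u)$ by weighted reservoir sampling. The second draws the vertices $u'$ in the same way, and the third checks which pairs $uu'$ are edges. The construction of Section \ref{sec:list} can be carried out by exhaustive search in $n\cdot2^{O(\lambda)}$ additional bits.

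In the Congested Clique, all vertices keep $H$ and compute the same list. Each vertex announces $w(x)$. A fixed vertex makes the $m$ draws of $x$ and tells each vertex how often it was drawn. The vertices then draw their pairs $u,u'$.

Any $m$ items of $O(\log n)$ bits can be made known to everyone in $O(1+m/n)$ rounds, as follows. The vertices announce how many items they hold and number them consecutively. Item $i$ is sent to vertex $i\bmod n$, which broadcasts it. We do this for the triples $(x,u,u')$, and then for the answers of the vertices $u$ as to whether $uu'\in E$.
\end{proof}

\section{Catching Critical Edges in Arbitrary Graphs}\label{sec:list}

This section proves Theorem \ref{thm:list}. Fix a maximum matching $M$ of $H$. Adjacency and components refer to $H$ unless stated otherwise.

The plan is to cut $H$ recursively into non-adjacent pieces. We will see that most edges of $F$ are either caught or passed on to smaller pieces, provided that few edges of a maximum matching of $H+F$ leave the pieces. Cutting a piece into parts that are $\rho$ times smaller may add about $\rho$ leaving edges. This is affordable when the piece already has that many. For the remaining pieces we design a second decomposition, which shrinks them by a much larger factor than it costs.

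A graph is \emph{factor-critical} if deleting any one vertex leaves a graph with a perfect matching. We use the following classical facts \cite{LP}.
\begin{enumerate}
\item[(T1)] A graph $K$ of even order with no perfect matching has a set $S$ such that $K-S$ has at least $|S|+2$ odd components. A graph $K$ of odd order fails to be factor-critical exactly when $K-S$ has at least $|S|+1$ odd components for some nonempty $S$.
\item[(T2)] Suppose that a matching misses $r$ vertices of $K$, and $K-S$ has at least $|S|+r$ odd components. Then it has exactly that many, and $S$ is matched into distinct odd components. Each odd component has exactly one vertex that is not matched inside it, and even components have none.
\item[(T3)] The number of vertices missed by a maximum matching of $K$ is the maximum, over all $S$, of the number of odd components of $K-S$ minus $|S|$.
\end{enumerate}

{\bf Frames:} A vertex set is \emph{closed} if it is a union of edges of $M$. For any set $Y$, let $Y^\circ$ be the union of the edges of $M$ inside $Y$.

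Let $W$ be closed. Let $X$ be a set of $M$-edges inside $W$, which we call \emph{deleted}, and let $S\subseteq W\setminus V(X)$ contain at most one end of each $M$-edge. The components of $W\setminus(V(X)\cup S)$ are the \emph{cells}. We call $(X,S)$ a \emph{frame} of $W$ if each cell has at most one vertex that $M$ matches into $S$. This vertex is the \emph{base} of the cell, and its $M$-edge is the \emph{base edge}. In the terms of \cite{LP}, $S$ is a barrier of $W\setminus V(X)$. Restricting a frame to a closed subset gives a frame of that subset.

A frame is \emph{full} if all its cells are factor-critical. Then every cell is odd and has a base, so there are $|S|$ cells. Any frame can be made full by enlarging $S$. Indeed, if a cell has no base, move one of its vertices to $S$. If it has a base and is not factor-critical, move the set given by (T1) to $S$. By (T2), the result is again a frame.

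Fix the parameters
\[
\rho=2^{\lceil(\log n)^{1/3}(\log\log n)^{2/3}\rceil},\qquad j=\left\lceil(\log n/\log\log n)^{1/3}\right\rceil,\qquad D=\rho^j,\qquad h=\lceil\rho\ln D\rceil .
\]
For nonempty $Y\subseteq W$, call a set \emph{$Y$-heavy} if it contains more than $|Y|/\rho$ vertices of $Y$. A \emph{$Y$-splitter} of $W$ is a full frame without $Y$-heavy cells that has the fewest deleted edges among such frames. One exists, since all edges may be deleted. By the previous paragraph, allowing frames that are not full does not lower the minimum.

\begin{lemma}\label{lem:exchange}
Let $(X,S)$ be a $Y$-splitter of $W$. Let $(X',S')$ be any frame of $W$, and let $p$ be the number of its $Y$-heavy cells. Then all but at most $|X'|+p$ edges of $X$ lie inside these cells.
\end{lemma}
\begin{proof}
Start with $(X',S')$. For each heavy cell $B$, delete its base edge if it has one, and use the restriction of $(X,S)$ on $B^\circ$. This gives a frame without heavy cells, so it deletes at least $|X|$ edges. Its deleted edges are $X'$, at most $p$ base edges, and the edges of $X$ inside the heavy cells.
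\end{proof}

{\bf Construction of the list:} We define a recursion on nonempty closed sets, called \emph{pieces}, starting from $V(M)$. A piece $A$ has children of two kinds, and it \emph{lists} some of its subsets.

For the first kind, take an $A$-splitter of $A$, and list the union of its cells. The children are the nonempty sets $C^\circ$, where $C$ is a cell.

For the second kind, build an auxiliary tree. Its \emph{nodes} are pairs $(W,Y)$ with $W$ closed and $\emptyset\ne Y\subseteq W\subseteq A$, and its root is $(A,A)$. A node is \emph{small} if $|Y|\le|A|/D$, and \emph{large} otherwise. Small nodes are leaves. A large node receives a full frame $(X,S)$ of $W$ as follows.
\begin{itemize}
\item If some full frame has $X=\emptyset$ and at most $(1-1/\rho)|Y|$ vertices of $Y$ in each cell, take it.
\item Otherwise take a $Y$-splitter of $W$, and call the node a \emph{splitting node}.
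\end{itemize}
For each cell $C$ that meets $Y$, place the node $(W\setminus V(X),\,Y\cap C)$ below the current one. Note that only $Y$ is intersected with $C$. The children of $A$ of the second kind are the nonempty sets $Y^\circ$ of the small nodes.

A downward path in the tree has at most $h$ large nodes, and at most $j$ of them are splitting. The sets $Y$ at one depth are disjoint, so there are at most $Dh$ large nodes. For each large node, $A$ lists the union of the cells of its frame. For each large node other than the root, $A$ lists one more set. Let $C$ be the cell that created the node, and let $bb'$ be its base edge, with $b\in C$. The set $R(A,C)$ consists of the vertices reachable from $b'$ by an $M$-alternating path of even length in $H[A\setminus C]$. These are the outer vertices of Edmonds' search from $b'$ \cite{LP}.

Children of one piece that are of the same kind are disjoint and non-adjacent. The same therefore holds for all pieces reached from $V(M)$ by the same sequence of kinds. For each sequence and each $i$, put in the final list the union of the $i$-th sets listed by these pieces. This union catches whatever the individual sets catch. Also put in the list the complement of a set attaining the maximum in (T3) for $H$.

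Children are at least $\rho$ times smaller than their parent, so a chain of pieces has at most $r=\lfloor\log_\rho n\rfloor+1$ members. The list thus has at most $2^r(2Dh+1)+1=2^{O(\lambda)}$ sets.

{\bf Solutions:} For the analysis, fix a nonempty critical set $F$, and let $d=\nu(H+F)-\nu(H)$. Choose a maximum matching $M^*$ of $H+F$ that is closest to $M$. Then $M\triangle M^*$ consists of $d$ disjoint $M$-augmenting paths, and these contain $F$. Let $V^*=V(M^*)\supseteq V(M)$ and $J=(H+F)[V^*]$.

A \emph{solution} is a perfect matching of $J$. Every solution contains $F$. For $Z\subseteq V^*$, let $F(Z)$ be the set of edges of $F$ inside $Z$. For a matching $N$, let $e_N(Z)$ be the number of its edges that \emph{leave} $Z$, that is, have exactly one end in $Z$.

\begin{lemma}\label{lem:single}
Let $C\subseteq V^*$ be factor-critical in $H$, and let $e_N(C)=1$ for some solution $N$. Then $F(C)=\emptyset$. If $xu\in F$ and $u\in C$, then $x$ has no neighbor in $C$.
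\end{lemma}
\begin{proof}
The part of $N$ inside $C$ can be replaced by edges of $H$, so $F(C)=\emptyset$. Hence $xu$ is the edge of $N$ leaving $C$. If $x$ had a neighbor $u'\in C$, then $xu'$ and a perfect matching of $H[C]-u'$ would give a solution without $xu$.
\end{proof}

For a frame $(X,S)$ of $W$ and a solution $N$, define the \emph{deviation} $\eta=e_N(W)+2|X\setminus N|$. Note that $e_N(W\setminus V(X))\le\eta$.

\begin{lemma}\label{lem:count}
Consider a full frame of $W$ and a solution $N$ with deviation $\eta$. Suppose that the union of the cells catches $\kappa$ edges of $F(W)$, and let $\sigma=\eta+2\kappa$. Then at most $\sigma$ cells $C$ have $F(C)\ne\emptyset$, and the values $e_N(C^\circ)$ of these cells sum to at most $2\sigma$. Moreover, at most $4\sigma$ edges of $F(W)$ are inside no set $C^\circ$.
\end{lemma}
\begin{proof}
Let $a$ be the number of $N$-edges inside $S$. An $N$-edge between two cells belongs to $F$ and is caught. Hence $\sum_C e_N(C)\le|S|-2a+2\kappa+\eta$. There are $|S|$ cells, so
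\[
\sum_C\big(e_N(C)-1\big)+2a\le\sigma .
\]
Each $e_N(C)$ is odd. Call $C$ \emph{bad} if $e_N(C)\ge3$. There are at most $\sigma/2$ bad cells, and their values $e_N(C)$ sum to at most $3\sigma/2$. By Lemma \ref{lem:single}, every cell with $F(C)\neq\emptyset$ is bad. Since $e_N(C^\circ)\le e_N(C)+1$, the first two claims follow.

An edge of $F(W)$ that is inside no $C^\circ$ is of one of five types. At most $\eta$ touch $V(X)$, and at most $\sigma/2$ lie inside $S$. At most $3\sigma/2$ leave a bad cell, and at most $\sigma/2$ lie inside a bad cell and touch its base. The others leave a cell that is not bad, so they are caught by Lemma \ref{lem:single}. The total is at most $\eta+5\sigma/2+\kappa\le4\sigma$.
\end{proof}

A splitter may delete very many edges. The next lemma shows that some solution contains almost all of them.

\begin{lemma}\label{lem:reroute}
There is $\gamma=O(\log n)$, $\gamma\geq 1$, such that the following holds. For every $Y$-splitter $(X,S)$ of $W$ and every solution $N_0$, some solution $N$ that differs from $N_0$ only on edges inside $W$ has deviation at most $\gamma\,(e_{N_0}(W)+\rho)$.
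\end{lemma}
\begin{proof}
Among these solutions, choose $N$ to maximize $|X\cap N|$. Let $X_1=X\setminus N$ and $W'=W\setminus V(X\cap N)$. Let $P_0$ be the set of vertices of $W$ that $N$ matches outside $W$, and let $e=|P_0|=e_{N_0}(W)$. By the choice of $N$,
\begin{equation}\label{eq:forbidden}
\text{no perfect matching of $J[W'\setminus P_0]$ contains an edge of $X_1$.}
\end{equation}
We will build a frame that avoids deleting most of $X_1$, and compare it with the splitter.

We grow a set $P\subseteq W'$, starting from $P_0$. Call the components of $J[W'\setminus P]$ \emph{regions}. We maintain $e_N(K)\le1$ for each region $K$. Thus $e_N(K)$ is $1$ for odd regions and $0$ for even ones. Let $a_N$ and $a_M$ be the numbers of $N$-edges and $M$-edges inside $P$. Initially $a_N=0$.

A \emph{step} takes an edge $f\in X_1$ inside a $Y$-heavy region $K$. If $K$ is odd, first move to $P$ the end $z\in K$ of the $N$-edge leaving $K$. The rest $K'$ of $K$ is perfectly matched by $N$. If an end of $f$ was just moved, move its other end as well. Otherwise $J[K']-V(f)$ has no perfect matching, by (\ref{eq:forbidden}). Then (T1) gives a set $S'\supseteq V(f)$ such that $J[K']-S'$ has at least $|S'|$ odd components, and we move $S'$ to $P$. In both cases the invariant is kept, by (T2) in the latter. Only the move of $z$ can increase $a_N$, and $f$ is now inside $P$. Hence $a_N\le a_M$, and $a_N$ is at most the number of steps.

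Counting the vertices of $P$ by their $N$-edges and by their $M$-edges gives
\begin{equation}\label{eq:excess}
\sum_K\big(e_M(K)-e_N(K)\big)=e+2a_N-2a_M\le e .
\end{equation}
Every term is nonnegative, since an $M$-edge leaves each odd region.

Consider the edges of $M\triangle N$ inside the heavy regions. They form paths and cycles, and by (\ref{eq:forbidden}) no cycle contains an edge of $X_1$. At each end of a path, an edge of $M$ or $N$ leaves the region. There are fewer than $\rho$ heavy regions, so (\ref{eq:excess}) bounds the number of paths by $e+\rho$. Let $\Psi$ be the sum, over the paths, of the square of the number of $X_1$-edges on the path.

In each step, take a path with the most $X_1$-edges, and let $f$ be a middle one of these edges. A step only cuts or discards paths and cycles, and it at least halves the contribution of the chosen path. So it multiplies $\Psi$ by at most $1-1/(2(e+\rho))$. Initially $\Psi\le n^2$. After $O((e+\rho)\log n)$ steps, no heavy region contains an edge of $X_1$.

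Now delete $X\cap N$, the $M$-edges inside $P$, and all $M$-edges leaving regions with $e_M(K)\ge2$. Together with the remaining vertices of $P$, this gives a frame of $W$. By (\ref{eq:excess}), the second group has at most $e/2+a_N$ edges, and the third has at most $2e$. The heavy cells of this frame lie in heavy regions, so they contain no edge of $X$. Lemma \ref{lem:exchange} yields $|X_1|\le 5e/2+a_N+\rho=O((e+\rho)\log n)$.
\end{proof}

{\bf Blocks and links:} We next obtain a decomposition that depends on $F$ and is used only in the analysis. Its proof follows the classical treatment of edges that lie in every perfect matching, due to Kotzig and Lov\'asz (see \cite{LP}).

\begin{lemma}\label{lem:blocks}
The set $V^*$ can be partitioned into a set $T$ and at least $|T|$ pairwise non-adjacent \emph{blocks}, such that each block $B$ is factor-critical in $H$ and has $e_{M^*}(B)=1$.
\end{lemma}
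\begin{proof}
Consider partitions of $V^*$ into $T$ and nonempty, pairwise non-adjacent parts $B$ with $e_{M^*}(B)\le1$, in which at least $|T|$ parts are odd. The single part $V^*$ with $T=\emptyset$ qualifies. Take such a partition with $|T|$ maximum.

No part is even, since otherwise one of its vertices could be moved to $T$. Suppose that $J[B]$ is not factor-critical for some part $B$. Move the nonempty set $S$ given by (T1) to $T$, and replace $B$ by the components of $J[B]-S$. By (T2), this adds $|S|$ odd parts and gives a valid partition, a contradiction.

Finally, suppose that some $f\in F$ lies inside a part $B$. Let $z\in B$ be the vertex that $M^*$ matches outside $B$. The graph $K=J[B]-z-f$, where only the edge $f$ is removed, has no perfect matching, because every solution contains $f$. Take $S$ from (T1). Move $S\cup\{z\}$ to $T$, and replace $B$ by the components of $K-S$. Apply (T2) to the restriction of $M^*$ to $K$, which misses two vertices. It shows that we add $|S|+1$ odd parts and get a valid partition, again a contradiction. Thus $J[B]=H[B]$ for every part.
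\end{proof}

For each block that is joined to $T$ by an $M$-edge, choose one such edge as its \emph{door}. Blocks are odd and $M$ misses $2d$ vertices of $V^*$, so at most $2d$ blocks have no door. Call an $M$-edge a \emph{fault} if it meets $T$ and is not a door. There are at most $2d$ faults.

Each closed set $W$ now has a \emph{block frame}. It deletes the faults in $W$, and its set $S$ consists of the remaining vertices of $T\cap W$. Each of its cells lies in a block.

A \emph{link} is the part of one of the $d$ augmenting paths strictly between two consecutive edges of $F$. Links are disjoint alternating paths of $H$ that begin and end with $M$-edges. Each end of a link is incident to an edge of $F$.

A link without faults contains the door of every block that it meets. To see this, take a maximal subpath of the link in the block. No edge of $F$ is inside the block, so the two adjoining edges of the augmenting path leave it. At most one of them is in $M^*$. Hence one is an $M$-edge of the link, and it must be the door. In particular, each block meets at most one link without faults.

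\begin{lemma}\label{lem:links}
Let $(X,S)$ be a $Y$-splitter of $W$. Suppose that $W$ contains $k$ faults and that its block frame has $p$ cells that are $Y$-heavy. Then at most $k+2p$ links without faults contain an edge of $X$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:exchange}, at most $k+p$ edges of $X$ are not inside the heavy cells. At most $p$ links without faults meet these cells.
\end{proof}

We say that a link \emph{terminates} in a cell $C$ if it contains the base edge of $C$, and the whole part of the link on the side of the base lies in $C$. It terminates there \emph{cleanly} if the part on the other side avoids $C$. At most one link terminates in any given cell.

\begin{lemma}\label{lem:terminate}
Let $(X,S)$ be a full frame of $W$, and let $\ell$ be a link in $W\setminus V(X)$. If $\ell$ is not contained in a cell, then it terminates in some cell. If its ends do not lie in a common cell, then it terminates cleanly in some cell.
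\end{lemma}
\begin{proof}
Suppose that we walk along $\ell$ and cross an $M$-edge from $S$ into a cell. We can leave this cell only by an edge outside $M$, which leads to $S$. The link then continues by an $M$-edge into a cell. So from that point on all cells are entered through their base edges, and $\ell$ terminates in the last one. A link that is not contained in a cell has a vertex of $S$, together with its $M$-edge. This proves the first claim.

For the second, let $\ell$ terminate in $C$, so that its other end is outside $C$. If the termination is not clean, then $\ell$ has another visit to $C$. It leaves this visit in both directions by edges outside $M$. By the argument above, all its other visits to cells use base edges. Hence at its other end $\ell$ terminates in a cell $C'\ne C$, and it visits $C'$ only once.
\end{proof}

The next lemma is the reason for listing the sets $R(A,C)$.

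\begin{lemma}\label{lem:hub}
Let $A$ be a closed set without faults, and let $C$ be a cell of a full frame of a closed subset of $A$. If a link $\ell$ in $A$ terminates cleanly in $C$, then $C$ or $R(A,C)$ catches one of the two edges of $F$ at the ends of $\ell$.
\end{lemma}
\begin{proof}
Let $bb'$ be the base edge, with $b\in C$. Let $u$ be the end of $\ell$ in $C$, and let $v$ be the other end. The edge $bb'$ meets a block $B$, and it is either inside $B$ or the door of $B$.

\emph{Case 1: $b\in B$, and the door of $B$ is not inside $C$.} The vertices of $T\cap C$ are matched, by doors inside $C$, into distinct blocks other than $B$. Each of these blocks meets $C$ in an odd set, formed by the end of its door and whole $M$-edges. The set $B\cap C$ is odd too, as it is formed by $b$ and whole $M$-edges. So $H[C]-T$ has at least $|T\cap C|+1$ odd components. Since $C$ is factor-critical, (T1) gives $T\cap C=\emptyset$, and hence $C\subseteq B$. By Lemma \ref{lem:single} applied to $B$, the set $C$ catches the edge of $F$ at $u$.

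\emph{Case 2: otherwise.} Then $b'\in B$, and the door of $B$ is either $bb'$ or inside $C$. So the door is not an edge of $H[A\setminus C]$. Follow an alternating path from $b'$ in this graph. Its edges outside $M$ are the odd-numbered ones. The path can leave $B$ only by such an edge, and it then reaches $T$. Its next edge is the door of a block, and it can again leave that block only by an edge outside $M$. By induction, the path meets $T$ only after an odd number of edges.

Thus $R(A,C)$ avoids $T$, and each of its components lies in a block. Clean termination gives $v\in R(A,C)$. By Lemma \ref{lem:single} applied to the block of $v$, the set $R(A,C)$ catches the edge of $F$ at $v$.
\end{proof}

{\bf The cost of a decomposition:} For a piece $A$, let $k(A)$ be the number of faults in $A$. Let $\kappa(A)$ be the number of edges of $F(A)$ caught by sets that $A$ lists. Let $\Lambda(A)$ be the set of links contained in $A$ whose two adjoining edges of $F$ are in $F(A)$. Together, $F(A)$ and $\Lambda(A)$ form $s(A)=|F(A)|-|\Lambda(A)|$ paths. Define
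\[
\phi(A)=s(A)+\min_{\text{solutions }N}e_N(A)\quad\text{if }F(A)\ne\emptyset,\qquad\text{and}\qquad\phi(A)=0\quad\text{otherwise.}
\]

Fix one of the two kinds of children. An edge of $F(A)$ is \emph{lost} if it is inside no child. A link of $\Lambda(A)$ is \emph{broken} if it is in $\Lambda(A')$ for no child $A'$. The values $s(A')$ sum to at most $s(A)$ plus the number of broken links. The \emph{cost} of the kind is the number of lost edges plus $\sum_{A'}\phi(A')$.

\begin{lemma}\label{lem:first}
If $F(A)\neq\emptyset$, then the first kind costs $O(\gamma)\cdot(\phi(A)+\rho+k(A)+\kappa(A))$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:reroute} to a solution that minimizes $e_N(A)$. Then Lemma \ref{lem:count} holds with $\sigma\le\gamma(\phi(A)+\rho)+2\kappa(A)$. It bounds the lost edges, and the values $e_N(A')$ of the children with $F(A')\ne\emptyset$.

It remains to count broken links. At most $8\sigma$ adjoin lost edges. By Lemma \ref{lem:links}, at most $2k(A)+2\rho$ contain a fault or a deleted edge. Any other broken link is not contained in a cell, because a link in $C$ lies in $C^\circ$. So it terminates in a cell. That cell contains the adjoining edge of $F$, which is not lost. There are at most $\sigma$ such cells.
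\end{proof}

\begin{lemma}\label{lem:second}
If $1\le\phi(A)\le\rho$ and $k(A)=\kappa(A)=0$, then the second kind costs at most $Q=O(h^2\rho^2(6\gamma)^j)$.
\end{lemma}
\begin{proof}
\emph{Step 1: the deleted edges of a node lie on at most two links of $\Lambda(A)$.} Only a splitting node $(W,Y)$ deletes edges. The block frame of $W$ deletes nothing. Since the node is splitting, this frame has a cell with more than $(1-1/\rho)|Y|$ vertices of $Y$. No other cell is then $Y$-heavy, and Lemma \ref{lem:links} applies with $k=0$ and $p\le1$.

\emph{Step 2: few large nodes are occupied.} Call a node $(W,Y)$ \emph{occupied} if $Y$ contains an endpoint of an edge of $F(A)$. Form a graph $\Gamma$ on these endpoints. Its edges are $F(A)$, and one edge between the ends of each link of $\Lambda(A)$. It has $s(A)$ components.

Let $\mathcal N$ be a set of occupied large nodes, none an ancestor of another. Let $\mathcal T$ be the set of their proper ancestors, and let $t$ be the number of splitting nodes in $\mathcal T$. We claim that
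\begin{equation}\label{eq:antichain}
|\mathcal N|\le s(A)+2t .
\end{equation}

Follow each vertex of $\Gamma$ down from the root, through the nodes whose sets $Y$ contain it. If it reaches a node outside $\mathcal T$, it stops and joins the \emph{group} of that node. Otherwise it stops at a node of $\mathcal T$ where it lies in no cell, and forms a \emph{solitary} group. Every node of $\mathcal N$ has a nonempty group. The number of nonempty groups is at most $s(A)$ plus the number of edges of $\Gamma$ between different groups.

Take such an edge, and the deepest node of $\mathcal T$ whose set $Y$ contains both its ends. The ends do not lie in a common cell of that node. There are three possibilities.
\begin{itemize}
\item The edge is in $F(A)$. It does not join two cells, since $\kappa(A)=0$. So one of its ends forms a solitary group, and we charge the edge to that group.
\item The edge is a link that contains an edge deleted at a node of $\mathcal T$. By Step 1, there are at most $2t$ such links.
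\item The edge is any other link. By Lemma \ref{lem:terminate}, it terminates cleanly in a cell $C$, and its end in $C$ belongs to $Y$. If the node created by $C$ were large, Lemma \ref{lem:hub} would contradict $\kappa(A)=0$. So this node is small, and we charge the link to its group.
\end{itemize}
No group is charged twice, and no group of a large node is charged. This proves (\ref{eq:antichain}).

For $0\le i<j$, let $t_i$ be the number of occupied splitting nodes with exactly $i$ splitting proper ancestors. Ancestors of occupied nodes are occupied, so (\ref{eq:antichain}) gives $t_i\le s(A)+2\sum_{i'<i}t_{i'}$. By induction, $s(A)+2\sum_{i<j}t_i\le3^js(A)$. Applying (\ref{eq:antichain}) at each depth now shows that there are at most $q=3^jh\rho$ occupied large nodes.

\emph{Step 3: deviations are small.} Let $\beta=(2\gamma)^j\rho$. For each large node, we find one solution that has deviation at most $\beta$ at this node and at all its ancestors. Start at the root with a solution $N$ such that $e_N(A)\le\rho$. Walk down, and apply Lemma \ref{lem:reroute} at each splitting node. After $i$ applications, the deviation at the current node and the value $e_N(W)$ at the next node are at most $(2\gamma)^i\rho$. An application changes only edges inside the current $W$, so it does not affect the deviations at earlier nodes.

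Hence Lemma \ref{lem:count} holds with $\sigma\le\beta$ at every large node, with a common solution along any one downward path.

\emph{Step 4: the cost.} The set $Y$ of a small node is the intersection of the at most $h$ cells $C$ that lead to it. So $Y^\circ$ is the intersection of the corresponding sets $C^\circ$. It follows that every lost edge is, at some occupied large node, inside $Y$ but inside no $C^\circ$. There are thus at most $4\beta q$ lost edges.

At most $\beta q$ children $A'$ have $F(A')\ne\emptyset$. For each of them, all the cells that lead to it contain an edge of $F$. The solution from Step 3 therefore has $e_N(A')\le\sum_Ce_N(C^\circ)\le2h\beta$.

At most $8\beta q$ broken links adjoin lost edges. Follow any other broken link down the tree for as long as it is contained in a cell. Being broken, it does not reach a small node, so it stops at an occupied large node. There it either contains a deleted edge, or terminates in a cell that contains an edge of $F$. This accounts for at most $(2+\beta)q$ links. The cost is therefore $O(h\beta q)=O(h^2\rho^2(6\gamma)^j)$.
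\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:list}]
Let $\kappa$ be the number of edges of $F$ caught by the list. Let $S$ be the set from (T3) whose complement is in the list. By (T3), adding the edges of $F$ that do not join two components of $H-S$ leaves $\nu(H)$ unchanged. Each further edge raises it by at most one, and is caught. Hence $\kappa\ge d$. If $M$ is empty, then $|F|=d$ and we are done.

Otherwise, mark $V(M)$. For each marked piece $A$ with $F(A)\ne\emptyset$, mark its children of the second kind if Lemma \ref{lem:second} applies, and its children of the first kind if it does not. In the latter case $\phi(A)>\rho$ or $k(A)+\kappa(A)\ge1$. So in both cases the cost is at most
\[
\theta(A)\cdot\big(\phi(A)+\rho\,k(A)+\rho\,\kappa(A)\big),
\]
where $\theta(A)\ge1$ is $Q$ for the second kind, and is $O(\log n)$ for the first kind by Lemma \ref{lem:first}.

A chain of marked pieces has at most $r$ members, and at most $1+\log_Dn$ of them use the second kind. Thus the product of the factors $\theta$ along a chain is at most
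\[
\Theta=(O(\log n))^{r}\cdot Q^{1+\log_Dn}.
\]
Every edge of $F(V(M))$ is lost at exactly one marked piece. Expanding the cost bounds from the bottom up gives
\[
|F(V(M))|\le\Theta\cdot\Big(\phi(V(M))+\rho\sum_{A\text{ marked}}\big(k(A)+\kappa(A)\big)\Big).
\]
Each fault and each edge of $F$ lies in at most $r$ marked pieces, so the sum is at most $r(2d+\kappa)$. Only the first and last edges of the $d$ augmenting paths fail to lie inside $V(M)$. Hence $\phi(V(M))\le3d$ and $|F|\le2d+|F(V(M))|$. Using $d\le\kappa$, we obtain $|F|\le8\Theta\rho r\cdot\kappa$.

Finally, $r\log\log n=O(\lambda)$. Also $\log Q=O(\log\rho+j\log\log n)=O(\log\rho)$, so $(1+\log_Dn)\log Q=O(\log\rho+(\log n)/j)=O(\lambda)$. Therefore $8\Theta\rho r=2^{O(\lambda)}$. Take $L$ to be an integer that bounds both this number and the length of the list.
\end{proof}

\section{Optimal Backup Placement in Graphs of Bounded Neighborhood Independence}\label{sec:bp}

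We return to the problem that motivated \cite{BO}. Let $G$ have no isolated vertices and neighborhood independence at most $c$. By \cite[Theorem 2.1]{BO}, it has a backup placement of load at most $c$. The optimal load may be as small as $1$. The usual reduction of this problem to bipartite matching destroys bounded neighborhood independence, so we use a variant of Tutte's factor construction \cite{LP} instead.

For $1\le t\le c$, define a graph $G_t$ by replacing each vertex of $G$ with $2t$ copies. Join all copies of adjacent vertices, and make the last $2t-2$ copies of each vertex a clique. An independent set of $G_t$ contains at most three copies of any vertex, and it projects to an independent set of $G$. So $G_t$ has neighborhood independence at most $3c$.

\begin{lemma}\label{lem:bp}
The graph $G_t$ has a perfect matching if and only if $G$ has a backup placement of load at most $t$. Such a placement can be computed from the matching.
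\end{lemma}
\begin{proof}
Take a perfect matching, and project to $G$ its edges between copies of different vertices. This gives a multigraph whose degrees are even and lie between $2$ and $2t$. In an Eulerian orientation, each vertex has out-degree at least $1$ and in-degree at most $t$. Each vertex selects one of its out-neighbors.

Conversely, among placements of load at most $t$, take one with the most pairs of vertices that select each other. Suppose that a vertex $a$ is selected by nobody, and that $a$ selects $v$. Then $v$ belongs to such a pair $\{v,v'\}$, since otherwise we could redirect $v$ to $a$. Also, no unselected vertex $a'$ selects $v'$, since otherwise we could redirect $v$ to $a$ and $v'$ to $a'$. Hence every component of the selected edges is a cycle of length at least $3$ or a star with at most $t$ leaves.

Take the edges of the cycles once and the edges of the stars twice. All degrees are then even and lie between $2$ and $2t$. At each vertex, assign the incident edges to distinct copies, beginning with the first two. Match the remaining copies inside their clique.
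\end{proof}

\begin{theorem}
Let $c$ be a constant. In graphs with no isolated vertices and neighborhood independence at most $c$, a backup placement of minimum load can be found with high probability in $2^{O(\lambda)}$ Congested Clique rounds, or in $2^{O(\lambda)}$ passes over an insertion-only stream with $n\cdot2^{O(\lambda)}$ bits. The local computation time is unrestricted.
\end{theorem}
\begin{proof}
Both models simulate $G_t$ with constant overhead. Apply Theorem \ref{thm:main} to $G_1,\dots,G_c$, and apply Lemma \ref{lem:bp} to the first of them that has a perfect matching.
\end{proof}

\end{document}
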